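\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\defeq}{\stackrel{\vartriangle}{=}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rs}{\mathsf{Rs}}
\newcommand{\Rb}{\mathsf{Rs}^\Box}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\ttt}{\mathfrak{t}}
\newcommand{\reg}[1]{\mathsf{#1}}

\newdefinition{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newproof{proof}{Proof}
\newdefinition{remark}[definition]{Remark}
\newdefinition{example}[definition]{Example}

\begin{document}

\begin{frontmatter}
\title{Computability of Robust Reachability\\ under Exact Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

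\begin{abstract}
A robust reachability analysis accounts for small perturbations of a hybrid system, but some parts of a model, its \emph{hard constraints}, must not be perturbed. Moggi, Farjudian, Duracz and Taha defined the best robust analysis relative to given hard constraints, and asked whether it is computable. We study hard constraints made of a linear law $\dot x=Bx+u$ and additive jumps, with finitely many modes sharing the rational matrix $B$, and with inputs confined to finite unions of rational polyhedra. The soft constraints, which include all guards and all bounds on the state, are compact semialgebraic sets. Neither time nor the number of jumps is bounded.

First, we prove that the analysis is computable, and the safety margin can be approximated to any precision, when every eigenvalue of $B$ on the imaginary axis is semisimple. This covers unstable and undamped dynamics, with no noise added to the law. Second, we prove that the condition is sharp for networks: for every other rational $B$, six copies of the law admit hard constraints whose analysis is not computable. In particular, the general question has a negative answer, already for six free particles on a line subject to kicks.
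\end{abstract}
\end{frontmatter}

\section*{Introduction}

Safety of hybrid systems is undecidable, and the standard remedy is to ask for \emph{robust} safety:
\begin{center}
no bad state is reachable, even after a sufficiently small perturbation.
\end{center}
On a compact state space this property is semi-decidable, provided that the perturbations may act on every coordinate at every step. The proviso is costly. Over unbounded time, arbitrarily small noise can empty a sealed tank, separate two synchronized clocks, or drive an undamped oscillator to any amplitude. Thus, a system whose safety rests on a conservation law is typically not robustly safe in this sense.

Moggi et al.\ \cite{MFDT18} distinguish between \textbf{hard constraints} $\hs_0$, which every perturbation must respect, and \textbf{soft constraints}, which single out a system $\hs$ within $\hs_0$. For compact $\hs_0$ they construct the best robust over-approximation $\Rb$ of their safe reachability map, and in their conclusions they ask whether $\Rb$ is computable. The practical content of the question is which laws a modeler can declare exact without losing automatic verification.

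\subsection*{Contributions}

We answer this question for linear laws. The hard constraints (Def~\ref{def-hard}) are
\[\dot x\in Bx+V_q\ \mbox{ in mode $q$},\qquad x^+\in x+W_{qq'}\ \mbox{ in a jump from $q$ to $q'$},\]
where $B$ is a rational matrix common to all modes, and $V_q$, $W_{qq'}$ are finite unions of rational polyhedra. The soft constraints say which inputs may be used in which states. They are arbitrary compact semialgebraic sets defined over $\Rat$, so the closed loop can be nonlinear, nondeterministic and Zeno. Call $B$ \textbf{shear-free} when all its eigenvalues on the imaginary axis, including $0$, are semisimple.

The first contribution is that $\Rb$ is computable when $B$ is shear-free (Thm~\ref{thm-pos}). Moreover, the size of the smallest perturbation that violates safety can be approximated to any precision. The main difficulty comes from undamped oscillations, which never forget a rounding error. We overcome it with two results:
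\begin{itemize}
\item every run is close to a sampled run with inputs from a finite set, with an error independent of its duration and of its number of jumps (Thm~\ref{thm-digit});
\item for a finite automaton driving an irrational rotation, safety with some slack always has a semialgebraic inductive invariant (Thm~\ref{thm-inv}).
\end{itemize}

The second contribution is the converse. If $B$ is not shear-free, then $\Rb$ is not computable for some hard constraints on six copies of $B$ (Thm~\ref{thm-neg}). Therefore, a linear law can be kept exact in all networks of this form if and only if it is shear-free (Thm~\ref{thm-main}), and the question of \cite{MFDT18} has a negative answer in general (Cor~\ref{cor-neg}). Exponential instability turns out to be harmless, while the linear drift of a free particle is not.

\subsection*{Related Work}

We use the hybrid systems of \cite{GST09} and the reachability maps of \cite{MFDT18}. The closest results that we know of are the following.
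\begin{itemize}
\item \cite{Fra99,AB01,Col07,Rat14} show, in various settings, that robust safety is semi-decidable when noise acts on all continuous coordinates, and \cite{BB23,Bla26} study the complexity. There the noise absorbs the rounding errors of a finite abstraction. In our setting this corresponds to $V_q=W_{qq'}=\Real^n$.
\item \cite{Pur00,DDMR08} decide robust safety of timed automata, also when only the guards are perturbed. This is a stronger conclusion than ours, for a much smaller class of laws. Exact safety is undecidable already with stopwatches \cite{HKPV98}.
\item \cite{GPT10} builds finite abstractions of noise-free switched systems, assuming incremental stability. \cite{AP26} keeps the dynamics exact and gives a complete calculus for open reachability properties, while its safety properties are time-bounded and iteration-free.
\item \cite{FOP19,DP20,DKM22} study linear systems without guards. In particular, \cite{FOP19} shows that point-to-point reachability in discrete time is undecidable when the inputs form a finite union of affine subspaces. That reduction uses an exact target, while ours uses no exact test on the continuous state.
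\item Sec~\ref{sec-digit} is in the spirit of digitization \cite{HMP92} and sum-up rounding \cite{SBD12}, and it uses the B\'ar\'any--Grinberg theorem \cite{BG81} and exponential B-splines \cite{Ron88}. Sec~\ref{sec-rot} adapts the proof of Cartan's closed subgroup theorem and Kleene's elimination of states. Algebraicity of compact groups was used for decidability, without guards, in \cite{BJKP05}.
\end{itemize}

\subsection*{Summary}
\begin{itemize}
\item Sec~\ref{sec-prelim} lists the classical facts that we use.
\item Sec~\ref{sec-hs} defines linear hard constraints, reduces $\Rb$ to finite runs, and gives some examples.
\item Sec~\ref{sec-digit} replaces arbitrary runs with digital ones.
\item Sec~\ref{sec-rot} constructs the invariants for automata driving a rotation.
\item Sec~\ref{sec-pos} gives the algorithm.
\item Sec~\ref{sec-neg} simulates counter machines and concludes with the dichotomy.
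\end{itemize}
The proofs of Lemmas~\ref{lem-sample} and~\ref{lem-local} are in \ref{sec-proofs}.

\section{Mathematical preliminaries}\label{sec-prelim}

We write $|x|$ for the Euclidean norm and $\|X\|$ for the operator norm. A set is \textbf{semialgebraic} when it is definable with real parameters in the ordered field $\Real$, and \textbf{$\Rat$-semialgebraic} when no parameters are needed. $\mathbb{E}$ is the ring of real numbers that are finite sums $\sum_k c_ke^{\beta_k}$ with $c_k,\beta_k$ complex algebraic numbers. We rely on the following facts.
\begin{itemize}
\item[(F1)] Let $S_1,\dots,S_K$ be subsets of the ball of radius $\rho$ about $0$ in $\Real^n$, each having $0$ in its convex hull. Then there are $s_i\in S_i$ with $|s_1+\dots+s_k|\leq 2n\rho$ for all $k\leq K$ \cite{BG81}. The set of values of a bounded random vector with mean $0$ always has $0$ in its convex hull.
\item[(F2)] First-order sentences about the ordered field $\Real$ with parameters in $\mathbb{E}$ are decidable. Indeed, quantifier elimination \cite{BCR98} reduces them to signs of elements of $\mathbb{E}$. The Lindemann--Weierstrass theorem \cite{Bak75} gives a zero test, and nonzero signs are found by approximation.
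\item[(F3)] A compact group of real matrices is an algebraic set \cite{OV90}. Hence the group and its identity component are semialgebraic \cite{BCR98}.
\end{itemize}

If $B\in\Rat^{n\times n}$ is shear-free, then $\Real^n$ is the direct sum of four $B$-invariant subspaces, corresponding to the eigenvalues that are zero, nonzero imaginary, of negative real part, and of positive real part. Let $\Pi_0,\Pi_o,\Pi_s,\Pi_u$ be the projections onto them, and $\Pi_c\defeq\Pi_0+\Pi_o$. The matrix $\Pi_0$ is rational, since it projects onto the kernel of $B$ along its image. From the Jordan form one can compute $C$ such that
\[\|e^{tB}\Pi_c\|\leq C\quad(t\in\Real),\qquad \|e^{tB}\Pi_s\|,\ \|e^{-tB}\Pi_u\|\leq Ce^{-t/C}\quad(t\geq0).\]

\section{Hybrid Systems with Linear Hard Constraints}\label{sec-hs}

\begin{definition}[\cite{GST09,MFDT18}]
A \textbf{hybrid system} (HS) on a Euclidean space is a pair $\hs=(F,G)$ of binary relations on it. There is a \textbf{transition} from $s$ to $s'$ when
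\begin{enumerate}
\item $(s,s')\in G$ (a \textbf{jump}, of duration $0$), or
\item for some $d>0$ there is a continuous map $f$ on $[0,d]$, continuously differentiable on $(0,d)$, with $f(0)=s$, $f(d)=s'$ and $(f(t),\dot f(t))\in F$ for $0<t<d$ (a \textbf{flow}, of duration $d$).
\end{enumerate}
A \textbf{run} is a finite, possibly empty, sequence of consecutive transitions. The \textbf{safe reachability} set $\Rs(\hs,I)$ is the smallest closed set that contains $I$ and is closed wrt transitions.
\end{definition}

\begin{definition}\label{def-hard}
\textbf{Linear hard constraints} with matrix $B\in\Rat^{n\times n}$ are given by a finite set $Q\subset\Int$ of modes and sets $V_q,W_{qq'}\subseteq\Real^n$, each a finite union of closed rational polyhedra, possibly empty or unbounded. They define the HS $\hs_0=(F_0,G_0)$ on $\Real\times\Real^n$, where
\begin{itemize}
\item $F_0$ consists of the pairs $((q,x),(0,Bx+u))$ with $u\in V_q$, written $(q,x,u)$;
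\item $G_0$ consists of the pairs $((q,x),(q',x+w))$ with $w\in W_{qq'}$, written $(q,q',x,w)$.
\end{itemize}
We call $u$ and $w$ the \textbf{inputs}.
\end{definition}

\begin{definition}\label{def-inst}
An \textbf{instance} over $\hs_0$ consists of a HS $\hs=(F,G)$ with $F\subseteq F_0$ and $G\subseteq G_0$, and sets $I,U\subseteq Q\times\Real^n$ of initial and bad states, where $F,G,I,U$ are compact and $\Rat$-semialgebraic.

For $\delta\geq0$, let $F_\delta$ be the set of tuples \emph{of $F_0$} obtained from a tuple of $F$ by keeping the mode and moving the state and the input by at most $\delta$ each. Define $G_\delta\subseteq G_0$ and $I_\delta,U_\delta\subseteq Q\times\Real^n$ likewise, and let $\hs_\delta\defeq(F_\delta,G_\delta)$. Then:
\begin{itemize}
\item $\Rb(\hs,I)\defeq\bigcap_{\delta>0}\Rs(\hs_\delta,I_\delta)$;
\item the instance is \textbf{robustly safe} when $\Rb(\hs,I)\cap U=\emptyset$;
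\item a \textbf{$\delta$-witness} is a run of $\hs_\delta$ from $I_\delta$ to $U_\delta$;
\item the \textbf{margin} is the infimum in $[0,\infty]$ of the $\delta$ that admit a $\delta$-witness.
\end{itemize}
$\Rb$ is \textbf{computable} for $\hs_0$ when the set of robustly safe instances over $\hs_0$ is recursively enumerable (r.e.).
\end{definition}

\begin{remark}\label{rmk-source}
In \cite{MFDT18} the hard constraints are compact, and $\Rb$ is the best Scott continuous approximation of $\Rs$, ie, the intersection of the values of $\Rs$ at the arguments way-below $(\hs,I)$. Truncate our $\hs_0$ by confining states and inputs to a cube. Suppose that, for some $\delta>0$, the truncation contains $\hs_\delta$ and its support contains $I_\delta$. Then the pairs $(\hs_\delta,I_\delta)$ are cofinal among those arguments, and the two definitions agree.

A map $f$ between effectively given continuous lattices is computable when the relation $b\ll f(a)$ is r.e.\ on base elements. With compact $\Rat$-semialgebraic sets as a base, this amounts to enumerating the robustly safe instances. For us the cube only serves to ensure compactness. An instance touching its boundary would use it as an exact guard, and our positive results do not cover that case.
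\end{remark}

The next proposition shows that perturbation absorbs the limits taken in $\Rs$, in particular Zeno points and what lies beyond them.

\begin{proposition}\label{prop-wit}
An instance is robustly safe if and only if its margin is positive.
\end{proposition}
\begin{proof}
The compact sets $\Rs(\hs_\delta,I_\delta)\cap U_\delta$ decrease to $\Rb(\hs,I)\cap U$ as $\delta\to0$. If the instance is robustly safe, then one of them is empty, and for that $\delta$ there is no witness.

Conversely, suppose there is no $2\delta$-witness, where $\delta>0$. Let $X$ be the closure of the set of states reached by runs of $\hs_{2\delta}$ from $I_{2\delta}$. It contains $I_\delta$ and misses $U$, so it suffices to show that it is closed wrt transitions of $\hs_\delta$. Take such a transition from $(q,x)\in X$, and reached states $(q,x_k)\to(q,x)$. Starting from $x_k$ with the same input changes the state at time $t$ by $e^{tB}(x_k-x)$. For large $k$ this is a transition of $\hs_{2\delta}$, and its end converges to the end of the given one.
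\qed\end{proof}

\begin{example}[Oscillator]
Let $B(x_1,x_2)=(x_2,-x_1)$, with one mode, input $0$, no jumps, and the soft constraint $|x|\leq3$. Let $I$ and $U$ be the circles of radius $1$ and $2$. The margin is $1/2$, although any unconstrained noise leads from $I$ to $U$. The matrix is shear-free, and so is that of any network of such oscillators interacting through relays and kicks.
\end{example}

\begin{example}[Constant rates]
For $B=0$ one gets bounded linear hybrid automata with exact rate polyhedra and soft guards. When $W_{qq'}$ is a coordinate subspace, a jump resets some variables, with soft values, and keeps the others exactly. When $V_q=W_{qq'}=\Real^n$, any compact $\Rat$-semialgebraic HS is an instance.
\end{example}

\begin{example}[Particle]\label{ex-particle}
The law $\dot p=v$, $\dot v=u$, which includes the free fall of a bouncing ball, has a nilpotent Jordan block of size $2$. It is not shear-free.
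\end{example}

\section{Digitization}\label{sec-digit}

In this section, in Sec~\ref{sec-pos} and in the proof of Lemma~\ref{lem-sample}, we fix linear hard constraints with $B$ shear-free, an instance, and a rational $\delta\geq0$. The letter $C$ stands for positive rational constants that can be computed from these data and may change from line to line. The \textbf{step} $h$ is a rational with $0<h\leq1/C$. The constants never depend on $h$ or on a run.

Cut the polyhedra of $V_q$ and $W_{qq'}$ with a fine rational grid. This gives finitely many rational polytopes of diameter at most $h$, each inside one of the polyhedra, which cover the inputs of $\hs_\delta$. Call their vertices \textbf{digital inputs}. A run is \textbf{digital} when each jump has a digital input, and each flow has duration $h$ and a constant digital input.

The first lemma is the usual shadowing formula, extended with a neutral part.

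\begin{lemma}\label{lem-err}
Let $0\leq t_1\leq\dots\leq t_K$ and $d_1,\dots,d_K\in\Real^n$ satisfy
\begin{enumerate}
\item[(a)] $|\sum_{i\leq k}e^{-t_iB}\Pi_cd_i|\leq\eta$ for all $k$, and
\item[(b)] $|\sum_{j\leq i\leq k}d_i|\leq\eta$ whenever $t_k-t_j\leq1$.
\end{enumerate}
Then the equation $\dot\phi=B\phi$, with successive jumps $\phi^+=\phi+d_k$ at the times $t_k$, has a solution bounded by $C\eta$ at all times $t\geq0$, before and after each jump.
\end{lemma}
\begin{proof}
At time $t$, after $k$ jumps, let
\[\phi=\sum_{i\leq k}e^{(t-t_i)B}(\Pi_c+\Pi_s)d_i-\sum_{i>k}e^{(t-t_i)B}\Pi_ud_i.\]
This is a solution, and (a) bounds $\Pi_c\phi$. The indices $i\leq k$ with $t-t_i\in[m,m+1)$ are consecutive. Along them the matrices $e^{(t-t_i)B}\Pi_s$ have norm and total variation at most $Ce^{-m/C}$. By summation by parts and (b), these indices contribute at most $Ce^{-m/C}\eta$ to $\Pi_s\phi$. Now sum over $m$. The bound on $\Pi_u\phi$ is symmetric.
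\qed\end{proof}

Rounding time is harder than rounding inputs. A run can resonate with a regular sampling grid, and then errors of order $h^2$ per step add up without bound. We avoid this by choosing irregular sampling times, adapted to the run.

Let $\Omega$ consist of $0$ and the eigenvalues of $B$ on the imaginary axis. For a matrix or scalar $X$, let $N_X\defeq\int_0^he^{tX}dt$, so that $1+N_XX=e^{hX}$. A flow of duration $h$ with constant input $u$ leads from $x$ to $x+N_B(Bx+u)$.

\begin{lemma}[Sampling]\label{lem-sample}
Let $v:[0,\infty)\to\Real^n$ be a Borel map with $|v|\leq C$, and $y(s)\defeq\int_0^sv$. For every $K$ there are times $s_0<\dots<s_K$, with $0\leq s_j-jh\leq Ch$, such that the vectors
\[d_j(X)\defeq N_X\bigl(v(s_j)-X(y(s_j)-y(jh))\bigr)-\bigl(y((j+1)h)-y(jh)\bigr)\]
satisfy $\bigl|\sum_{j\leq k}e^{-(j+1)h\lambda}d_j(\lambda)\bigr|\leq Ch$ for all $k\leq K$ and $\lambda\in\Omega$. The constants do not depend on $K$.
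\end{lemma}
\begin{proof}See \ref{sec-proofs}.\end{proof}

\begin{theorem}\label{thm-digit}
Let $B$ be shear-free. If there is a $\delta$-witness, then there is a digital $(\delta+Ch)$-witness.
\end{theorem}
\begin{proof}
We modify the witness three times.

\emph{Jump inputs.} Let the jumps occur at times $t_k$ with inputs $w_k$. Each $w_k$ is a convex combination of digital inputs $w$ that are within $h$ of it and lie in the same $W_{qq'}$. Apply (F1) in $\Real^{2n}$ to the sets of vectors
\[\bigl(w-w_k,\ e^{-t_kB}\Pi_c(w-w_k)\bigr).\]
We get digital $w'_k$ such that $d_k=w'_k-w_k$ satisfies the hypotheses of Lemma~\ref{lem-err} with $\eta=Ch$. Adding the solution $\phi$ to the run gives a $(\delta+Ch)$-witness with jump inputs $w'_k$ and unchanged flow inputs.

\emph{Flow inputs.} Write the input at time $t$ as a convex combination $\sum_a\alpha_a(t)\,a$, with measurable weights, of digital inputs $a\in V_q$ within $h$ of it. Cut each flow into intervals $J$ of length at most $\tau$, and on $J$ apply each $a$ for a time $\int_J\alpha_a$. The primitive of the change in the input is at most $C\tau$. The run has finite duration, so by integration by parts the change in the state tends to $0$ uniformly as $\tau\to0$. For small $\tau$, depending on the run, we get a $(\delta+Ch)$-witness in which every flow has a constant digital input.

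\emph{Durations.} Let $T$ be the duration of this witness. For $0\leq s<T$, let $q(s),x(s),u(s)$ be the mode, state and flow input after all jumps at time $s$. This tuple is in $F_{\delta+Ch}$, because that set is closed. Let $v(s)=Bx(s)+u(s)$ for $s<T$, and $v(s)=0$ afterwards. Thus $y(s)$ is the total displacement due to flows up to time $s$.

Apply Lemma~\ref{lem-sample} with $Kh\geq T$. The vectors $d_j(B)$, placed at the times $(j+1)h$, satisfy the hypotheses of Lemma~\ref{lem-err} with $\eta=Ch$:
\begin{itemize}
\item (a) holds because $\Pi_c$ is the sum of the complex spectral projections $\Pi_\lambda$ for $\lambda\in\Omega$, and $\Pi_\lambda B=\lambda\Pi_\lambda$, whence $\Pi_\lambda d_j(B)=\Pi_\lambda d_j(\lambda)$;
\item (b) holds because $|d_j(B)-d_j(0)|\leq Ch^2$, and a unit of time contains at most $1+1/h$ indices.
\end{itemize}
Hence there are $\phi_j$ with $|\phi_j|\leq Ch$ and $\phi_{j+1}=e^{hB}\phi_j+d_j(B)$. For $z_j\defeq y(jh)+\phi_j$ this recurrence reads
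\begin{equation}\label{eq-z}
z_{j+1}=z_j+N_B\bigl(v(s_j)+B(z_j-y(s_j))\bigr).
\end{equation}

The new run starts from the old initial state shifted by $z_0$, and performs the old jumps in order, with the same inputs. For each $s_j<T$ it performs a flow of duration $h$ in mode $q(s_j)$ with input $u(s_j)$, placed after the jumps whose old time is at most $s_j$ and before the others.

By induction, this flow starts from $x(s_j)+z_j-y(s_j)$, and by (\ref{eq-z}) its displacement is $z_{j+1}-z_j$. Thus it stays within $Ch$ of $x(s_j)$. Next consider the start of a jump, or the final state, at old time $t$, and let $j$ be least with $s_j\geq t$. The new state differs from the old one by $z_j-y(t)$, whose norm is at most $Ch$ because $|t-jh|\leq Ch$. So the new run is a digital $(\delta+Ch)$-witness.
\qed\end{proof}

\section{Automata Driving a Rotation}\label{sec-rot}

Digital runs still visit infinitely many states. This section solves the problem that remains on the oscillating coordinates.

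\begin{definition}\label{def-width}
Let $R$ be an orthogonal map of $\Real^n$, and $\mathcal{A}$ a nondeterministic finite automaton with set of states $P$, whose letters are vectors of $\Real^n$. The \textbf{width} of a word $a_1\dots a_K$ is $\max_k|z_k|$, where $z_0=0$ and $z_k=Rz_{k-1}+a_k$.

An \textbf{$r$-invariant} is a family of sets $J_p\subseteq\Real^n$, for $p\in P$, such that:
\begin{enumerate}
\item $0\in J_p$ when $p$ is initial, and $J_p=\emptyset$ when $p$ is final;
\item if $p\stackrel{a}{\to}p'$, $z\in J_p$ and $|Rz+a|\leq r$, then $Rz+a\in J_{p'}$.
\end{enumerate}
\end{definition}
Clearly, an $r$-invariant excludes accepted words of width at most $r$. For the rest of this section we fix $r>0$ and assume that no eigenvalue of $R$ is a root of unity.

Let $\mathbb{T}$ be the closure of $\{R^k\mid k\geq0\}$, a compact abelian Lie group. Let $\Gamma$ be the group of isometries $g(z)=\tau z+b$ with $\tau\in\mathbb{T}$, and call $\tau$ the linear part of $g$. The length $|g|\defeq\max(\|\tau-1\|,|b|)$ satisfies $|g^{-1}|=|g|$ and $|gg'|\leq|g|+|g'|$.

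A \textbf{configuration} is a pair $x=(p,g)\in P\times\Gamma$, and its \textbf{height} is $|g(0)|$. An edge $p\stackrel{a}{\to}p'$ gives a \textbf{move} from $(p,g)$ to $(p',g_ag)$, where $g_a(z)=Rz+a$. The group also acts on the right, by $x\gamma\defeq(p,g\gamma)$. This action commutes with moves and changes heights by at most $|\gamma|$.

\begin{definition}
We write $x\preceq_\rho y$ when, for every $\eta>0$, some possibly empty sequence of moves leads from $x$ to some $y\gamma$ with $|\gamma|<\eta$, through configurations of height less than $\rho+\eta$ (end points included).
\end{definition}
The following properties are obtained by translating sequences of moves on the right:
\begin{itemize}
\item[(P1)] $\preceq_\rho$ is transitive, grows with $\rho$, and is reflexive on configurations of height at most $\rho$;
\item[(P2)] $x\preceq_\rho y$ implies $x\gamma\preceq_{\rho+|\gamma|}y\gamma$;
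\item[(P3)] the set of triples $(x,y,\rho)$ with $x\preceq_\rho y$ is closed.
\end{itemize}

The key fact is that, near any configuration, reachability is described by a semialgebraic group, which does not change when a little more height is allowed.

\begin{lemma}\label{lem-local}
For every configuration $x$ of height at most $r$ there are a semialgebraic subgroup $H_x$ of $\Gamma$ and $\eta_x>0$ such that, when $|\gamma|\leq\eta_x$,
\[x\preceq_{r+\eta_x}x\gamma\ \implies\ \gamma\in H_x\ \implies\ x\preceq_{r+2|\gamma|}x\gamma.\]
\end{lemma}
\begin{proof}See \ref{sec-proofs}.\end{proof}

\begin{theorem}\label{thm-inv}
Let $R$ be orthogonal, with no root of unity as an eigenvalue. If $\mathcal{A}$ accepts no word of width at most $2r$, then there is a semialgebraic $r$-invariant.
\end{theorem}
\begin{proof}
The set $X$ of configurations of height at most $r$ is compact, and it is semialgebraic by (F3). For $x\in X$ let
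\[\epsilon_x\defeq\min(\eta_x,r)/10,\qquad O_x\defeq\{x\sigma\in X\mid|\sigma|<\epsilon_x\}.\]
For $x\sigma,x\sigma'\in O_x$ we claim that
\begin{equation}\label{eq-cell}
x\sigma\preceq_{r+5\epsilon_x}x\sigma'\iff\sigma'\sigma^{-1}\in H_x.
\end{equation}
Let $\gamma=\sigma'\sigma^{-1}$, so $|\gamma|<2\epsilon_x$. By (P2) the left side implies $x\preceq_{r+6\epsilon_x}x\gamma$, hence $\gamma\in H_x$ by Lemma~\ref{lem-local}. Conversely, $\gamma\in H_x$ implies $x\preceq_{r+4\epsilon_x}x\gamma$, and (P2) gives the left side.

Cover $X$ with finitely many of these relatively open sets $O_1,\dots,O_m$, numbered so that their radii satisfy $\epsilon_1\leq\dots\leq\epsilon_m$. Consider the directed graph on $X$ whose edges are the moves within $X$ and, for each $i$, the \emph{shortcuts} $(y,y')\in O_i\times O_i$ with $y\preceq_{r+5\epsilon_i}y'$. By (\ref{eq-cell}), its edge relation is semialgebraic.

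We bound the length of shortest paths. Let the \emph{rank} of $y$ be the largest $i$ with $y\in O_i$, and take a shortest path whose vertices have rank at most $i$. It uses only shortcuts of sets $O_j$ with $j\leq i$. By the ordering of the radii, all its edges belong to $\preceq_{r+5\epsilon_i}$. Hence, by (P1), there is a shortcut from each of its vertices of rank $i$ to each later one. So there are at most two such vertices, and they are consecutive. Deleting them leaves at most two shortest paths with ranks below $i$. By induction on $i$, the path has at most $2^{i+1}-2$ vertices.

Therefore, the set $J$ of vertices reachable from the configurations $(p_0,1)$, with $p_0$ initial, is reachable in boundedly many edges, and so it is semialgebraic. Let $J_p\defeq\{g(0)\mid(p,g)\in J\}$. Condition 2 of Def~\ref{def-width} holds because $J$ is closed wrt moves within $X$, and $0\in J_{p_0}$. Finally, every $(p,g)\in J$ satisfies $(p_0,1)\preceq_{3r/2}(p,g)$ for some initial $p_0$. If $p$ were final, then $\mathcal{A}$ would accept a word of width less than $2r$.
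\qed\end{proof}

\begin{corollary}\label{cor-gap}
Let $R$ be as in Thm~\ref{thm-inv}, let $r$ be rational, and let $R$ and the letters have entries in $\mathbb{E}$. Then one can compute a true statement among ``no accepted word has width at most $r$'' and ``some accepted word has width at most $2r$''.
\end{corollary}
\begin{proof}
Run two searches in parallel. One looks for an accepted word of width at most $2r$. The other enumerates families of formulas for the $J_p$ with unknown real coefficients, and asks whether some coefficients give an $r$-invariant. Each test is decidable by (F2), and one of the searches succeeds by Thm~\ref{thm-inv}.
\qed\end{proof}

\section{Computability}\label{sec-pos}

\begin{theorem}\label{thm-pos}
There is an algorithm which, given linear hard constraints with a shear-free matrix, an instance, and rationals $0\leq\delta<\delta'$, returns a true statement among
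\begin{center}
``there is no $\delta$-witness''\qquad and\qquad ``there is a $\delta'$-witness''.
\end{center}
Hence, for such hard constraints, $\Rb$ is computable, and a finite margin can be approximated to any precision.
\end{theorem}
\begin{proof}
Let $h$ be a step, to be fixed at the end, and let $A\defeq e^{hB}$. We may assume $\|A\|\leq2$. Let $\delta_1=\delta+Ch$ be the bound in Thm~\ref{thm-digit}, and $\delta_2\defeq\delta_1+h^2$. Choose a lattice $\Lambda\subset\Rat^n$ that contains the digital inputs and has a point within $h^2$ of every point of $\Real^n$.

Define a finite automaton as follows. Its states are the pairs $(q,y)$ with $y\in\Lambda$ in a ball that is large enough for $I_{\delta_2}$, $U_{\delta_2}$ and all states of $\hs_{\delta_2}$. The initial and final states are those in $I_{\delta_2}$ and $U_{\delta_2}$, respectively. There are two kinds of edges:
\begin{itemize}
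\item a silent edge from $(q,y)$ to $(q',y+w)$, when $w$ is digital and $(q,q',y,w)\in G_{\delta_2}$;
\item an edge from $(q,y)$ to $(q,y')$ with letter $d=Ay+N_Bu-y'$, when $u$ is digital, $(q,y,u)\in F_{\delta_2}$ and $|d|\leq3h^2$.
\end{itemize}
The entries of $A$ and $N_B$ are in $\mathbb{E}$, so the automaton can be computed by (F2). Its letters record the rounding errors exactly. For a word $d_1\dots d_K$ let
\[\sigma_k\defeq\sum_{i\leq k}A^{k-i}\Pi_cd_i.\]

\emph{Claim 1. If there is a $\delta$-witness, then some accepted word has $|\sigma_k|\leq Ch^2$ for all $k$.}
Take a digital $\delta_1$-witness. Round its initial state, and its state after each flow, to a nearest point of $\Lambda$. Along jumps add the input, which leaves the rounding error unchanged. The error $\phi_k$ after $k$ flows satisfies $|\phi_k|\leq h^2$, and the rounded states form an accepting path with letters $d_k=\phi_k-A\phi_{k-1}$. Thus $\sigma_k=\Pi_c(\phi_k-A^k\phi_0)$, which proves the claim.

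\emph{Claim 2. If some accepted word has $|\sigma_k|\leq Ch$ for all $k$, then there is a $(\delta+Ch)$-witness.}
The letters $d_k$, placed at the times $kh$, satisfy the hypotheses of Lemma~\ref{lem-err} with $\eta=Ch$. Indeed, the sum in (a) is $A^{-k}\sigma_k$, and (b) follows from $|d_k|\leq3h^2$. So there are $\phi_k$ with $|\phi_k|\leq Ch$ and $\phi_k=A\phi_{k-1}+d_k$. On an accepting path, add $\phi_k$ to the states visited after exactly $k$ letters. Consecutive states are now joined by exact jumps and flows with the inputs of the path, and each flow moves the state by at most $Ch$. This is a $(\delta+Ch)$-witness.

It remains to tell these two situations apart. The vectors $\Pi_0d=\Pi_0(y+hu-y')$ are rational and finitely many, so their partial sums $\Pi_0\sigma_k$ lie in a lattice. Hence the accepted words with $|\Pi_0\sigma_k|\leq h$ for all $k$ form a regular language. Let $\mathcal{A}$ be an automaton, without silent edges, for its image under the letter map $d\mapsto\Pi_od$.

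On the image of $\Pi_o$, choose a real algebraic basis in which $B$ is skew-symmetric. In these coordinates $A$ is an orthogonal matrix $R$, and the width of a word is the largest norm of $\Pi_o\sigma_k$. The eigenvalues of $R$ are $e^{ih\omega}$ with $h\omega$ algebraic and nonzero. They are not roots of unity, because $\pi$ is transcendental.

Apply Cor~\ref{cor-gap} with $r=h$, or test emptiness if $\Pi_o=0$. If no accepted word has width at most $h$, then by Claim 1 there is no $\delta$-witness, provided $Ch^2\leq h$. If some accepted word has width at most $2h$, then by Claim 2 there is a $\delta'$-witness, provided $\delta+Ch\leq\delta'$. Since the constants are computable, so is a suitable $h$.

Finally, run the algorithm with $\delta=2^{-k}$ and $\delta'=2\delta$ for $k=0,1,\dots$. It returns the first answer for some $k$ exactly when the margin is positive. By Prop~\ref{prop-wit}, robust safety is r.e. Running it on consecutive multiples of $\epsilon$ locates a finite margin up to $2\epsilon$.
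\qed\end{proof}

The condition on $B$ matters only for the part of the dynamics that unconstrained inputs cannot influence.

\begin{corollary}\label{cor-ctrl}
Consider linear hard constraints with any rational matrix $B$, and a rational subspace $D$ such that $V_q+D=V_q$ for all $q$. Let $D^*\defeq D+BD+\dots+B^{n-1}D$. If the map induced by $B$ on $\Real^n/D^*$ is shear-free, then $\Rb$ is computable.
\end{corollary}
\begin{proof}
The restriction of $B$ to $D^*$ is controllable with inputs in $D$. By pole placement \cite{Won67}, there is a linear $K:\Real^n\to D$ such that all eigenvalues of $B+K$ on $D^*$ have negative real part. This is an open condition, so $K$ can be taken rational. The map induced on $\Real^n/D^*$ is unchanged, thus $B+K$ is shear-free. Since $(B+K)x+V_q=Bx+V_q$, it defines the same $\hs_0$. The change of coordinates $u\mapsto u-Kx$ does not affect $\Rb$.
\qed\end{proof}
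For instance, in any network of particles as in Example~\ref{ex-particle}, the equations $\dot p=v$ and $p^+=p$ can be kept exact, provided that all forces are soft.

\section{Non-computability}\label{sec-neg}

Write $B^{\oplus m}$ for the block diagonal matrix with $m$ copies of $B$. The idea of the next theorem is that a shear is a measuring device. By waiting long enough one can compare two arbitrarily small velocities, even with imprecise guards.

\begin{theorem}\label{thm-neg}
If $B\in\Rat^{n\times n}$ is not shear-free, then there are linear hard constraints with matrix $B^{\oplus6}$ for which $\Rb$ is not computable.
\end{theorem}
\begin{proof}
\emph{Registers.} Choose a Jordan basis for $B$, closed under conjugation and real for real eigenvalues. It contains a block $f_1,\dots,f_\nu$ with $\nu\geq2$, eigenvalue $\lambda\in i\Real$, and $(B-\lambda)f_j=f_{j-1}$, where $f_0=0$. Let $\ell_1,\ell_2$ be the coordinates along $f_\nu,f_{\nu-1}$, which we can take with algebraic coefficients. Then
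\[\ell_1B=\lambda\ell_1,\qquad\ell_2B=\lambda\ell_2+\ell_1.\]
Let $\chi$ be the minimal polynomial of $\lambda$ over $\Rat$, and let $P_j\subseteq\Real^n$ be the image of $\chi(B)^j$, for $j=1,2$. These subspaces are rational, $\ell_1$ vanishes on $P_1\supseteq P_2$, and $\ell_2$ vanishes on $P_2$. Since $\lambda$ is a simple root of $\chi$, the complexification of $P_j$ contains $f_{\nu-j}$.

We call the six copies of $\Real^n$ \emph{registers}. A register in state $x$ at time $t$ has \emph{value} $a=e^{-\lambda t}\ell_1(x)$ and \emph{gauge} $b=e^{-\lambda t}\ell_2(x)$. Inputs in $P_1$ keep the value constant. Flow inputs in $P_2$ moreover give $\dot b=a$.

\emph{Instructions.} A program is a finite directed graph without parallel edges, whose edges carry instructions. Its nodes are modes in which no flow is allowed. There are two instructions.
\begin{itemize}
\item $\reg{add}(c)$, where $c\in\{0,\pm1\}^6$, is a jump with input in the subspace $\{(c_1w,\dots,c_6w)\mid w\in\Real^n\}$. It adds $\alpha c$ to the vector of values, for an unspecified scalar $\alpha$.
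\item $\reg{test}(i,j,\Theta)$, where $i\neq j$ and $\Theta\subseteq[0,1]$ is a closed rational interval, passes through a mode of its own. It enters by a jump with input $0$ and soft guard $\ell_2(x_i)=\ell_2(x_j)=0$. It flows with inputs in $P_2$ for registers $i,j$, and in $P_1$ for the others. It leaves by a jump with input in $(P_1)^6$ and soft guard $|\ell_2(x_j)|=1$, $|\ell_2(x_i)|\in\Theta$.
\end{itemize}
A further soft constraint confines all states and inputs to a large fixed ball. The set $I$ consists of the state $0$ in the initial node, and $U$ of the ball in the final node. The hard constraints do not depend on the intervals $\Theta$. Programs have the following two properties.

\emph{Soundness. For every $\epsilon>0$ there is $\delta>0$ such that, whenever a $\delta$-witness passes $\reg{test}(i,j,\Theta)$, we have $a_j\neq0$ and $|a_i|/|a_j|$ is within $\epsilon$ of $\Theta$.} Indeed, if the test lasts for a time $T$, then the two gauges change by exactly $Ta_i$ and $Ta_j$. So $T|a_j|$ is within $O(\delta)$ of $1$, and $T|a_i|$ is within $O(\delta)$ of $\Theta$, with constants depending only on $\ell_2$.

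\emph{Completeness. Suppose a path from the initial to the final node can be executed, from values $0$, with all values in $[0,1]$, and with $a_j\neq0$ and $a_i/a_j\in\Theta$ at each test. Then there is a $0$-witness.} Let $\rho(z)$ be $z+\bar z$ if $\lambda\neq0$, and the real part of $z$ otherwise. Represent a real value $a$ and a real gauge $b$ by $x=\rho(e^{\lambda t}(af_\nu+bf_{\nu-1}))$. For constant $a$ this requires the input
\[\dot x-Bx=\rho\bigl(e^{\lambda t}((\dot b-a)f_{\nu-1}-bf_{\nu-2})\bigr),\]
which lies in $P_1$, and in $P_2$ when $\dot b=a$. In a test, let $\dot b=a$ for registers $i,j$, keep $b=0$ for the others, wait for the time $1/a_j$, and reset the gauges on exit. All values and gauges stay in $[0,1]$, so states and inputs stay in a fixed ball.

\emph{Counters.} Name the registers $\reg{c}_1,\reg{c}_2,\reg{u},\reg{u}',\reg{e},\reg{e}'$, and use the names also for their values and for the unit vectors of $\Real^6$. Define the macros
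\begin{align*}
\reg{zero}(\reg{r})\defeq{}&\reg{test}(\reg{r},\reg{e},\{0\});\ \reg{add}(\reg{e}');\ \reg{test}(\reg{e}',\reg{e},\{\tfrac12\});\ \reg{add}(\reg{e});\ \reg{test}(\reg{e},\reg{e}',\{\tfrac12\})\\
\reg{init}\defeq{}&\reg{add}(\reg{u});\ \reg{add}(\reg{e});\ \reg{test}(\reg{e},\reg{u},\{1\});\ \reg{zero}(\reg{u}');\ \reg{zero}(\reg{c}_1);\ \reg{zero}(\reg{c}_2)\\
\reg{step}_i^\pm\defeq{}&\reg{add}(\reg{u}'-\reg{u}\pm\reg{c}_i);\ \reg{zero}(\reg{u});\ \reg{add}(\reg{u}-\reg{u}');\ \reg{zero}(\reg{u}').
\end{align*}
Fix a two-counter machine for which the set of $k\geq1$ such that it halts from $(k,0)$ is undecidable \cite{Min67}, and which decrements only after a nonzero test. The program for input $k$ executes $\reg{init}$, then $\reg{step}_1^+$ any number of times, then $\reg{test}(\reg{u},\reg{c}_1,\{1/k\})$. After that it follows the machine, using
\begin{itemize}
\item $\reg{step}_i^\pm$ for increments and decrements,
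\item $\reg{test}(\reg{c}_i,\reg{u},\{0\})$ for the zero branch of a test, and
\item $\reg{test}(\reg{u},\reg{c}_i,[0,1])$ for the nonzero branch.
\end{itemize}
Only one soft guard depends on $k$, so the hard constraints are fixed.

Suppose the machine halts on $k$, with largest counter value $M$. Set $\reg{u}=\reg{e}=1/M$ in $\reg{init}$, and transfer exactly $1/M$ in each $\reg{add}$ of $\reg{step}_i^\pm$ that involves $\reg{u}$. By completeness, there is a $0$-witness.

Conversely, let $\epsilon\leq1/20$ satisfy $11\epsilon<1/(k(k+1))$, take $\delta$ from soundness, and consider a $\delta$-witness. Let $E>0$ be $|\reg{e}|$ at the first test. Each call of $\reg{zero}$ multiplies $|\reg{e}|$ by at most $(\frac12+\epsilon)^2<\frac12$. So the $j$-th call, counting from $0$, certifies $|\reg{r}|\leq\epsilon2^{-j}E$. Thus the moduli of \emph{all} values certified by $\reg{zero}$ add up to at most $2\epsilon E$, however long the run is.

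The sum $\sigma=\reg{u}+\reg{u}'$ is constant after the first instruction. From $E\leq(1+\epsilon)(|\sigma|+\epsilon E)$ we get $E\leq2|\sigma|$. The amount transferred by the first instruction of $\reg{step}_i^\pm$ is $\sigma$, minus the old value of $\reg{u}'$, minus the new value of $\reg{u}$. Each of these error terms, like the initial value of $\reg{c}_i$, is certified by its own call of $\reg{zero}$. Hence, between macros,
\[|\reg{c}_i-n_i\sigma|\leq4\epsilon|\sigma|,\qquad|\reg{u}-\sigma|\leq4\epsilon|\sigma|,\]
where $n_i$ is the number of increments minus the number of decrements of $\reg{c}_i$.

A zero branch requires $|\reg{c}_i|\leq\epsilon|\reg{u}|$, which forces $n_i=0$. A nonzero branch requires $|\reg{u}|\leq(1+\epsilon)|\reg{c}_i|$, which forces $n_i\neq0$. Likewise, the input test forces $n_1\geq1$. At that test $|\reg{u}|/|\reg{c}_1|$ is within $10\epsilon$ of $1/n_1$ and within $\epsilon$ of $1/k$, so $n_1=k$. Therefore the witness follows the computation from $(k,0)$, and the machine halts.

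By Prop~\ref{prop-wit}, the $k$-th instance is robustly safe exactly when the machine does not halt on $k$. This set of $k$ is not r.e.
\qed\end{proof}

\begin{corollary}\label{cor-neg}
There is a compact HS $\hs_0$, whose flow and jump relations are finite unions of rational polytopes, for which the map $\Rb$ of \cite{MFDT18} is not computable. One can take the flows to be those of six free particles, $\dot p_i=v_i$ and $\dot v_i=0$, with jumps that change only the mode and the velocities.
\end{corollary}
\begin{proof}
All instances in the proof of Thm~\ref{thm-neg} lie in a fixed ball, and the initial node has an outgoing jump. So the first claim follows by truncation, as in Remark~\ref{rmk-source}.

For the second claim, take $B$ from Example~\ref{ex-particle}. The value is the velocity, the gauge is the position, $P_1$ is the position axis, and $P_2=0$. Restrict $w$ in $\reg{add}$ to the velocity axis. In a test, give each untested register the flow input $(\pm2,0)$, with one mode for each choice of signs, and jumps with input $0$ between these modes. Let the exit jump have input $0$ and lead to a further phase of the same kind, in which all six registers are untested, and which can be left at any time.

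Soundness is unaffected. For completeness, an untested gauge moves with velocity $a+2\geq1$ or $a-2\leq-1$, at will. So it can be kept in $[-1,1]$, and in the further phase it can be brought to $0$ in exactly one unit of time.

Finally, in each of these modes, replace the coordinate $v_i$ of an untested register with $v_i\pm2$, according to its sign. All flow inputs become $0$, and the jump inputs acquire rational offsets in the velocities only.
\qed\end{proof}

\begin{theorem}[Dichotomy]\label{thm-main}
For a rational square matrix $B$ the following are equivalent:
\begin{enumerate}
\item every eigenvalue of $B$ on the imaginary axis is semisimple;
\item $\Rb$ is computable for all linear hard constraints with matrix $B^{\oplus m}$, for all $m\geq1$;
\item $\Rb$ is computable for all linear hard constraints with matrix $B^{\oplus6}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $B$ is shear-free, then so is $B^{\oplus m}$, and Thm~\ref{thm-pos} gives (2). Clearly (2) implies (3), and (3) implies (1) by Thm~\ref{thm-neg}.
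\qed\end{proof}

\section*{Conclusions and Future Work}

The best robust approximation of safe reachability is not computable in general, but its computability does not require noise in the dynamics. For networks that obey one rational linear law, with polyhedral inputs and soft guards, the only obstruction is a nontrivial Jordan block on the imaginary axis. This bears on two proposals of \cite{MFDT18}.
\begin{description}
\item[Annotating hard constraints.] A tool can check by linear algebra whether the constraints declared hard satisfy Thm~\ref{thm-pos} or Cor~\ref{cor-ctrl}. If they do, then every robustly safe instance can be verified automatically.
\item[Finite abstractions.] When $B$ is shear-free and has no nonzero imaginary eigenvalue, each query in Thm~\ref{thm-pos} is an emptiness test for one finite automaton. With undamped oscillations, our algorithm combines that automaton with a semialgebraic invariant.
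\end{description}
We have no complexity bound for the search in Cor~\ref{cor-gap}. We do not know the least number of copies needed in Thm~\ref{thm-neg}, and in particular the case of a single particle with exact forces remains open. It would also be interesting to allow matrices that depend on the mode, starting with rigid motions that do not commute.

\appendix
\section{Proofs}\label{sec-proofs}

\begin{proof}[\textbf{of Lemma~\ref{lem-sample}}]
We choose increasing random times for which the expected sums telescope, and then remove the randomness with (F1). Let $\Omega=\{0,\pm i\omega_1,\dots,\pm i\omega_p\}$ with $\omega_k>0$, let $m=2p+1$, and assume $h\omega_k\leq1$.
\begin{enumerate}
\item \emph{The distribution.} For $\lambda\in\Omega$ let $c_\lambda\defeq\int_0^he^{-\lambda s}ds$, and let $b_\lambda(s)\defeq e^{-\lambda s}/c_\lambda$ on $[0,h]$ and $0$ elsewhere. Since $h/2\leq|c_\lambda|\leq h$, we have $\int b_\lambda=1$ and $\int|b_\lambda|\leq2$. For $0\leq s\leq2h$ a direct computation gives
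\[(b_{i\omega}*b_{-i\omega})(s)=\frac{\sin(\omega\min(s,2h-s))}{\omega|c_{i\omega}|^2}\geq\frac12(b_0*b_0)(s).\]
So the convolution $\beta$ of all the $b_\lambda$, an exponential B-spline, is a probability density on $[0,mh]$. It is at least $2^{-p}$ times the density of a sum of $m$ independent variables uniform on $[0,h]$. Such a sum lies in $[a,a+h]\subseteq[0,mh]$ whenever each term lies in $[a/m,(a+h)/m]$. Hence every such interval has $\beta$-mass at least $2^{-p}m^{-m}$.

\item \emph{The expected sums.} Suppose $s_j-jh$ has density $\beta$, and fix $\lambda\in\Omega$. Write $\beta=b_\lambda*\mu$, where $\mu$ is a complex measure on $[0,mh]$ of mass $1$ and total variation at most $2^m$. Almost everywhere, the derivative of $e^{-\lambda s}y(t+s)$ in $s$ is $e^{-\lambda s}(v-\lambda y)(t+s)$. Since $N_\lambda=e^{\lambda h}c_\lambda$, it follows that
\[N_\lambda\int_0^hb_\lambda(s)\,(v-\lambda y)(t+s)\,ds=y(t+h)-e^{\lambda h}y(t).\]
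Moreover, $d_j(\lambda)=N_\lambda(v-\lambda y)(s_j)+e^{\lambda h}y(jh)-y((j+1)h)$. Therefore
\[\Ex\,d_j(\lambda)=g_{j+1}-e^{\lambda h}g_j,\quad\mbox{where }g_j\defeq\int\bigl(y(jh+t)-y(jh)\bigr)\,d\mu(t).\]
As $|g_j|\leq Ch$, the expectation of the $k$-th sum in the statement, which is $e^{-(k+1)h\lambda}g_{k+1}-g_0$, has norm at most $Ch$. Also, $|d_j(\lambda)|\leq Ch$ for every value of $s_j$ in $[jh,(j+m)h]$.

\item \emph{Keeping the times increasing.} For $\theta\in\Real/\Int$, let $\kappa(\theta)$ be the quantile of $\beta$ at the level given by twice the distance from $\theta$ to $0$. If $\theta$ is uniform, then $\kappa(\theta)$ has density $\beta$. Let $L\defeq2^{p+2}m^m$. By point 1, $|\kappa(\theta)-\kappa(\theta')|<h$ when $\theta$ and $\theta'$ are at distance at most $1/L$.

Enlarge $K$ so that $K+1=2ML$. Take independent uniform $\alpha_0,\dots,\alpha_{2M}$ in $\Real/\Int$. For $0\leq i<2M$ and $0\leq l<L$ let
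\[\theta_{iL+l}\defeq\alpha_i+\tfrac{l}{L}\{\alpha_{i+1}-\alpha_i\},\qquad s_j\defeq jh+\kappa(\theta_j),\]
where $\{\cdot\}$ is the representative in $[0,1)$. Each $\theta_j$ is uniform, because $\alpha_i$ is independent of $\alpha_{i+1}-\alpha_i$. Consecutive $\theta_j$ are at distance at most $1/L$. Thus the $s_j$ are strictly increasing for \emph{every} choice of the $\alpha_i$.

\item \emph{Removing the randomness.} Let $X_i$ be the tuple, indexed by $\lambda\in\Omega$, of the sums
\[\sum_{iL\leq j<(i+1)L}e^{-(j+1)h\lambda}\bigl(d_j(\lambda)-\Ex\,d_j(\lambda)\bigr),\]
and let $X_{-1}=X_{2M}=0$. The vector $X_i$ lives in a real space of dimension $2nm$, depends only on $(\alpha_i,\alpha_{i+1})$, has mean $0$, and has norm at most $Ch$. Let $X'_i(\alpha_i)$ and $X''_i(\alpha_{i+1})$ be obtained by integrating out the other argument.

The vectors $Y_k\defeq X''_{2k-1}+X'_{2k}$ depend only on $\alpha_{2k}$ and have mean $0$. By (F1), we can fix the even $\alpha_i$ so that all partial sums of the $Y_k$ have norm at most $Ch$. After that, the vectors
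\[Z_k\defeq X_{2k}+X_{2k+1}-X'_{2k}-X''_{2k+1}\]
depend only on $\alpha_{2k+1}$ and have mean $0$. By (F1) again, we can fix the odd $\alpha_i$ so that their partial sums have norm at most $Ch$ too. Then
\[\sum_{i<2l}X_i=\sum_{k<l}Z_k+\sum_{k<l}Y_k+X''_{2l-1}\]
has norm at most $Ch$ for all $l\leq M$.
\end{enumerate}
Each sum in the statement differs from a component of one of these by its expectation and by at most $2L$ terms of norm at most $Ch$. Since $L$ depends only on $B$, the lemma follows.
\qed\end{proof}

\begin{proof}[\textbf{of Lemma~\ref{lem-local}}]
Call a sequence $\gamma_k\to1$ in $\Gamma$ \emph{admissible} when $x\preceq_{\rho_k}x\gamma_k$ for some $\rho_k\to r$, and all large $k$.
\begin{enumerate}
\item \emph{Admissible sequences are closed under termwise products and inverses.} Products follow from (P1) and (P2). For inverses, fix $\epsilon>0$. We claim that, for some $\eta>0$, every move from $y$ to $y'$ on a path from $x$ to $x\gamma$, with $|\gamma|<\eta$ and heights below $r+\eta$, satisfies $y'\preceq_{r+\epsilon}y$.

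Otherwise there are counterexamples $(y_k,y'_k)$ for $\eta=1/k$. The automaton is finite and sets of bounded height are relatively compact. So, along a subsequence, these moves use the same edge and converge to a move $(y,y')$. Thus $y_k=y\sigma_k$ and $y'_k=y'\sigma_k$ with the same $\sigma_k\to1$. By (P3), $y'\preceq_rx\preceq_ry$. By (P1) and (P2), $y'_k\preceq_{r+|\sigma_k|}y_k$, a contradiction.

If $\gamma_k$ is admissible, then the claim, (P1) and (P3) give $x\gamma_k\preceq_{r+\epsilon}x$ for large $k$. Hence $x\preceq_{r+\epsilon+|\gamma_k|}x\gamma_k^{-1}$ by (P2). As $\epsilon$ is arbitrary, $\gamma_k^{-1}$ is admissible.

\item \emph{A Lie algebra.} Let $\ttt$ be the Lie algebra of $\mathbb{T}$. The Lie algebra of $\Gamma$ consists of the pairs $\xi=(X,b)\in\ttt\times\Real^n$, with
\[[(X,b),(X',b')]=(0,Xb'-X'b).\]
For $\|\xi\|\defeq\max(\|X\|,|b|)$ we have $|\exp\xi|\leq\|\xi\|$. Let
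\[\hh\defeq\{\xi\mid x\preceq_{r+\|t\xi\|}x\exp(t\xi)\mbox{ for all }t\in\Real\}.\]
This set is closed under scalar multiples, and $\exp\xi_k$ is admissible whenever $\xi_k\to0$ in $\hh$. Conversely:
\begin{quote}
$(*)$ If $\exp\xi_k$ is admissible, $0\neq\xi_k\to0$ and $\xi_k/\|\xi_k\|\to\xi$, then $\xi\in\hh$.
\end{quote}
Indeed, let $t>0$ and $n_k=\lfloor t/\|\xi_k\|\rfloor$. By (P2),
\[x\exp(j\xi_k)\preceq_{\rho_k+t}x\exp((j+1)\xi_k)\qquad(0\leq j<n_k).\]
So (P1) and (P3) give $x\preceq_{r+t}x\exp(t\xi)$. For $t<0$ use the inverse sequence.

For $\xi,\xi'\in\hh$, the product and the commutator of $\exp(\xi/k)$ and $\exp(\xi'/k)$ are admissible by point 1. Their logarithms are $(\xi+\xi')/k+O(k^{-2})$ and $[\xi,\xi']/k^2+O(k^{-3})$. By $(*)$, $\hh$ is a Lie subalgebra.

\item \emph{There is $\eta>0$ such that $|\gamma|\leq\eta$ and $x\preceq_{r+\eta}x\gamma$ imply $\gamma\in\exp\hh$.} Otherwise there is an admissible sequence $\gamma_k\notin\exp\hh$. Let $\mathfrak{m}$ be a linear complement of $\hh$. By the inverse function theorem, for large $k$ we have $\gamma_k=\exp\zeta_k\exp\xi_k$ with $\xi_k\to0$ in $\hh$ and $0\neq\zeta_k\to0$ in $\mathfrak{m}$. By point 1, $\exp\zeta_k$ is admissible. By $(*)$, an accumulation point of $\zeta_k/\|\zeta_k\|$ lies in $\hh\cap\mathfrak{m}=0$, which is absurd.

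\item \emph{If $\hh\neq0$, then $\hh$ projects onto $\ttt$.} Let $Y\defeq\{y\mid x\preceq_ry\preceq_rx\}$, which contains $x$ and is compact by (P3). Since $\hh\neq0$, there are \emph{nonempty} paths from $x$ that end arbitrarily near $x$, with heights exceeding $r$ by arbitrarily little. By concatenating translates of paths, the same holds for every $y\in Y$. Only finitely many moves start from $y$, so one of them begins arbitrarily good paths, and its target is in $Y$. Therefore the linear parts of the elements of $Y$ form a nonempty closed subset of $\mathbb{T}$ that is invariant under $R$, ie, all of $\mathbb{T}$.

If $y$ and $y\gamma$ are in $Y$ and $|\gamma|\leq\eta$, then $x\preceq_ry\gamma\preceq_{r+|\gamma|}x\gamma$, so $\gamma\in\exp\hh$ by point 3. By compactness, finitely many sets $y\exp\hh$ cover $Y$. Thus finitely many translates of $\exp\ttt'$ cover $\mathbb{T}$, where $\ttt'$ is the projection of $\hh$. For a proper subspace $\ttt'$ these translates have Haar measure zero, so $\ttt'=\ttt$.

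\item \emph{$\hh$ is the Lie algebra of a closed semialgebraic subgroup $H_x$.} If $\hh=0$, take the trivial group. Otherwise, some positive power of $R$ lies in the identity component $\mathbb{T}^0$, so it equals $e^{X_0}$ with $X_0\in\ttt$. No eigenvalue of $R$ is a root of unity, hence $X_0$ is invertible. By point 4, $(X_0,b_0)\in\hh$ for some $b_0$. Conjugating $\hh$ by a translation, which does not affect the claim, we may assume $b_0=0$.

Let $Z\defeq\{b\mid(0,b)\in\hh\}$. By point 4 and the formula for the bracket, $Z$ is invariant under $\ttt$, so $X_0Z=Z$. If $(X,b)\in\hh$, then $[(X_0,0),(X,b)]=(0,X_0b)$ is in $\hh$, whence $b\in Z$. Therefore $\hh=\ttt\times Z$. This is the Lie algebra of the group of maps $z\mapsto\tau z+b$ with $\tau\in\mathbb{T}^0$ and $b\in Z$, which is closed, and semialgebraic by (F3).
\end{enumerate}
The first implication of the lemma is point 3. Since $H_x$ is closed, every $\gamma\in H_x$ sufficiently near $1$ is $\exp\xi$ with $\xi\in\hh$ and $\|\xi\|\leq2|\gamma|$. So the second implication holds, for small $\eta_x\leq\eta$, by definition of $\hh$.
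\qed\end{proof}

\end{document}
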